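\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ROT}{\operatorname{ROT}}
\newcommand{\Br}{\operatorname{Br}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}\ }

\title{Quadratically Regularized Optimal Transport is a Schr\"odinger problem:\\ porous medium bridges and large deviations}
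\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We answer a question of \citet{MZ22}, who noticed that quadratically regularised transport plans resemble the Barenblatt solution and asked whether the connection between entropic transport, large deviations and the Schr\"odinger problem has a nonlinear counterpart. In Euclidean space, for every exponent $m>1$ and every value of the regularisation parameter, we show that optimal transport with an $L^m$ penalty on the Lebesgue densities is exactly a least action problem for the porous medium equation started from Dirac masses. The optimal bridges are explicit. We then prove a path-space large deviation principle, with matching bounds, for a cloud of repelling Brownian particles whose rate function is this action. Independent clouds conditioned on their joint terminal distribution select the regularised plan and follow the bridges. The same proof derives Otto's gradient flow structure of the porous medium equation from a particle system.
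\end{abstract}

\section{Introduction and main results}

\subsection{Optimal transport with power regularisation.}

Fix a dimension $d\ge1$ and an exponent $m>1$. For a probability measure $\rho$ on $\reals^d$, set
\[
U(\rho):=\frac1{m-1}\int\rho^m\,\diff y,\qquad M(\rho):=\int|y|^2\,\diff\rho(y),
\]
with $U(\rho)=\infty$ if $\rho$ has no density. Let $\mu,\nu$ be probability measures with finite second moments and $U(\nu)<\infty$. Writing a coupling as $\pi=\mu(\diff x)\pi_x(\diff y)$, the regularised problem is
\begin{equation}\label{eq:ROT}
\ROT_\eps(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\ \frac12\int|x-y|^2\,\diff\pi+\frac\eps2\int U(\pi_x)\,\diff\mu(x).
\end{equation}
The product coupling has finite cost. By lower semicontinuity and strict convexity there is a unique minimiser $\pi^\eps$.

For $m=2$, this is quadratically regularised optimal transport (QOT) with reference measure $\mu\otimes\diff y$. Up to a rescaling of $\eps$, it is the problem of \citet{LMM21} when $\mu$ is uniform on a set, and the problem with reference $\mu\otimes\nu$ when $\nu$ is uniform on a set. Remark~\ref{rmk:Leb} treats the former for general marginals.

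\subsection{The porous medium equation and the Schr\"odinger problem.}

Set
\[
\beta:=\frac1{d(m-1)+2},\qquad F_\kappa:=U+\frac\kappa2M,\qquad F:=F_\beta,\qquad F_*:=\min F .
\]
The minimiser of $F$ is the Barenblatt profile $\BC(y)=\big(C-\frac{\beta(m-1)}{2m}|y|^2\big)_+^{1/(m-1)}$, and $\BC_t(y):=t^{-d\beta}\BC(t^{-\beta}y)$ solves the porous medium equation (PME) $\partial_t\rho=\Delta\rho^m$ from a Dirac mass.

\citet[Section~2]{MZ22} found that first-order QOT plans have the shape and the scaling of $\BC_t$. In the entropic case $m=1$ the analogous resemblance has an exact explanation. Independent Brownian particles, conditioned on an unlikely terminal distribution, realise the entropic plan, and the entropic cost is the least action of a controlled heat equation; see \citet{Leo14}. Mordant and Zhang ask whether such a connection exists for other values of $m$.

The connections established since then are asymptotic. Following \citet{ZMMS23}, \citet{GGM24} used Barenblatt profiles to find the leading correction to the QOT cost as $\eps\to0$, and \citet{CGN26} did so for general powers. Sharp estimates on the plans in this limit are given by \citet{GN26}. These works use the reference $\mu\otimes\nu$. To our knowledge, no exact description by the PME at fixed $\eps$, and no particle system playing the role of Schr\"odinger's, was available.

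\subsection{Main contributions and outline}

We obtain both. Put
\[
T:=\frac{\beta\eps}{2},\qquad C_\eps:=\frac{T^{2\beta}}{\beta}.
\]
In Section~\ref{sec:Cont} we prove (Theorem~\ref{thm:Dyn}) that, for every $\eps>0$,
\begin{equation}\label{eq:Intro}
\ROT_\eps(\mu,\nu)=C_\eps\left(F_*+\min\ \frac14\int\!\!\int_0^T\!\!\int t^{1-2\beta}\,|v^x_t|^2\,\diff\rho^x_t\,\diff t\,\diff\mu(x)\right).
\end{equation}
The minimum runs over solutions of $\partial_t\rho^x+\dv(\rho^xv^x)=\Delta(\rho^x)^m$, one issued from each source point $x$, whose average at time $T$ is $\nu$. Formally setting $m=1$ gives $\beta=1/2$, so that the weight disappears and the classical action is recovered.

Sections~\ref{sec:Disc} and~\ref{sec:LD} contain most of the work. Theorem~\ref{thm:LDP} shows that the action in \eqref{eq:Intro} is the large deviation rate function of a cloud of repelling Brownian particles released from a point. Theorem~\ref{thm:Schr} is the resulting version of Schr\"odinger's experiment: conditioned clouds select $\pi^\eps$. Section~\ref{sec:Ex} works out an example, which shows that the time weight cannot be dropped when $m>1$. We do not treat curved spaces, nor the reference $\mu\otimes\nu$ with non-uniform $\nu$.

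Theorem~\ref{thm:LDP} also has a time-homogeneous case, whose rate function encodes the Wasserstein gradient flow structure of \citet{Otto01}. This extends to all $m>1$ the link between large deviations and the heat flow described by \citet{ADPZ11}. Our particles are moderately interacting in the sense of \citet{Oel85}. For laws of large numbers leading to the PME, see \citet{FP08} and the recent preprint \citet{Mod26}. Large deviations in a joint many-particle and small-noise limit were obtained by \citet{Orr18} and \citet{BC19} for a fixed mean-field interaction, whereas ours becomes local. \citet{GH23,GH26} obtained large deviations around the PME for a rescaled zero-range process. That process has mobility $\rho^m$ and leads to the Boltzmann entropy, so it does not produce the penalty in \eqref{eq:ROT}.

\subsection{Setting and notation}\label{sec:Setting}

Let $\PC$ be the set of probability measures on $\reals^d$ with the weak topology, metrised by the bounded Lipschitz norm $\|\cdot\|_{BL}$, and let $(\PC_2,W_2)$ be the Wasserstein space. We write $D_r$ and $\tau_x$ for the push-forwards by $y\mapsto ry$ and $y\mapsto x+y$, $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, and $H$ for relative entropy.

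If $\rho\in\PC_2$, $\rho^m\in W^{1,1}$ and $\nabla\rho^m=w\rho$ with $w\in L^2(\rho)$, set $J(\rho):=\|w\|_\rho^2$ and
\begin{equation}\label{eq:Slope}
S_\kappa(\rho):=\|w+\kappa y\|_\rho^2=J(\rho)-2\kappa d(m-1)U(\rho)+\kappa^2M(\rho).
\end{equation}
Otherwise set $J=S_\kappa=\infty$. A curve $(\rho_t)$ is \emph{regular} if it is locally absolutely continuous in $\PC_2$ and $\|u_t\|^2_{\rho_t}+J(\rho_t)$ is locally integrable, where $u_t$ is its velocity field of least norm. Its \emph{control} is $v_t:=u_t+w_t$, so that
\[
\partial_t\rho+\dv(\rho v)=\Delta\rho^m .
\]
We use the following facts, for $\kappa\ge0$, from \citet[Sections~2.4, 8.2--8.4, 10.1, 10.4 and~11.2]{AGS08}.
\begin{itemize}
\item[(F1)] Along a regular curve, $F_\kappa(\rho_t)$ is finite and locally absolutely continuous, with derivative $\langle w_t+\kappa y,u_t\rangle_{\rho_t}$.
\item[(F2)] Along a regular curve, if $\mathbf t$ is the optimal map from $\rho_t$ to $\BC$ and $W=W_2(\rho_t,\BC)$, then for a.e.\ $t$,
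\[
\tfrac12(W^2)'=\langle u_t,y-\mathbf t\rangle_{\rho_t},\qquad \langle w_t+\beta y,y-\mathbf t\rangle_{\rho_t}\ge F(\rho_t)-F_*+\tfrac\beta2W^2\ge\beta W^2 .
\]
\item[(F3)] From each $\rho_0$ with $F(\rho_0)<\infty$ starts a unique regular curve with $u=-(w+\kappa y)$, the gradient flow of $F_\kappa$. For $\kappa=0$ it is the solution of the PME. For $\kappa=\beta$, $F$ decreases to $F_*$ along it. These flows contract $W_2$.
\item[(F4)] A regular curve on a compact interval is the family of time marginals of a random absolutely continuous path $\Gamma$ with $\expec\int|\dot\Gamma_t|^2\diff t=\int\|u_t\|_{\rho_t}^2\diff t$.
\end{itemize}

We now describe the particles. Let $k\ge0$ be a smooth even probability density supported in the unit ball, and $k_\delta:=\delta^{-d}k(\cdot/\delta)$. For a configuration $(y_1,\dots,y_N)$, let $L$ be its empirical measure and put
\[
\sigma:=k_\delta*L,\qquad U_N:=U(\sigma),\qquad F_{\kappa,N}:=U_N+\frac\kappa2M(L),\qquad
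f_i:=N\nabla_{y_i}U_N=\frac m{m-1}(\nabla k_\delta*\sigma^{m-1})(y_i).
\]
For $m=2$ this is a pair interaction. Given $\theta>0$ and $\kappa\in[0,\beta]$, let $a_N:=N/\theta$ and consider
\begin{equation}\label{eq:Y}
\diff Y_i=-(f_i+\kappa Y_i)\,\diff s+\sqrt{2\theta}\,\diff B_i,\qquad Y(0)\sim Z_N^{-1}e^{-a_NF_{\beta,N}},
\end{equation}
with independent Brownian motions $B_i$. The drift is Lipschitz by Lemma~\ref{lem:Lap} below.

For $\kappa=\beta$ the process is stationary, and we extend it to $s\in\reals$. A \emph{cloud} is the system $X_i(t):=t^\beta Y_i(\log t)$, and $\rho^N_t$ denotes its empirical measure. By stationarity and the Borel--Cantelli lemma, $X_i(t)\to0$ as $t\to0$. A change of variables gives, with new Brownian motions,
\begin{equation}\label{eq:X}
\diff X_i=-\frac m{m-1}\Big(\nabla k_{\delta t^\beta}*(k_{\delta t^\beta}*\rho^N_t)^{m-1}\Big)(X_i)\,\diff t+\sqrt{2\theta\, t^{2\beta-1}}\,\diff B_i,\qquad X_i(0)=0 .
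\end{equation}
The interaction range is thus a small fraction of the size of the cloud. The cloud cools as it expands, its temperature being proportional to the central pressure $\BC_t(0)^{m-1}$.

\begin{assum}\label{assum:Scal}
Set $n:=N\delta^d$ and $\alpha:=\min(1,m-1)$. The parameters $\delta=\delta_N$ and $\theta=\theta_N$ satisfy
\[
\theta\to0,\qquad \delta^2/\theta\to0,\qquad \delta^2n^\alpha\to\infty\qquad\text{as }N\to\infty .
\]
\end{assum}
For $m\ge2$ the last condition reads $N\delta^{d+2}\to\infty$. Assumption~\ref{assum:Scal} is in force in Sections~\ref{sec:Disc} and~\ref{sec:LD}, where $N$ is always taken large. Constants $C$ may change from line to line and do not depend on $N$.

\section{The Schr\"odinger problem in the continuous case}\label{sec:Cont}

Equip $E_T:=C((0,T];\PC)$ with locally uniform convergence. For $\rho\in E_T$, define the action
\[
\AC_T(\rho):=\frac14\int_0^Tt^{1-2\beta}\|v_t\|^2_{\rho_t}\,\diff t
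\]
if $\rho$ is regular and $M(\rho_t)\to0$ as $t\to0$, and $\AC_T(\rho):=\infty$ otherwise.\footnote{This functional is lower semicontinuous, hence Borel, by Theorem~\ref{thm:LDP}, whose proof does not use Theorem~\ref{thm:Dyn}.} For $\gamma\in\PC$, set
\begin{equation}\label{eq:e}
e(\gamma):=F(D_{T^{-\beta}}\gamma)-F_*=\frac1{C_\eps}\left(\frac12M(\gamma)+\frac\eps2U(\gamma)\right)-F_* ,
\end{equation}
where we used $d\beta(m-1)=1-2\beta$. If $e(\gamma)<\infty$ and $(q_t)_{t\ge0}$ solves the PME with $q_0=\gamma$, the \emph{porous medium bridge} to $\gamma$ is
\begin{equation}\label{eq:Bridge}
\Br[\gamma]_t:=D_{(t/T)^{2\beta}}\;q_{T^2/t-T},\qquad 0<t\le T .
\end{equation}
For the heat equation, \eqref{eq:Bridge} is the construction of the Brownian bridge by time inversion.

We pass to the self-similar variables used by \citet{CT00} and \citet{Otto01}, namely $s=\log t$ and $\eta_s=D_{t^{-\beta}}\rho_t$. The curve $\eta$ is regular if and only if $\rho$ is. Its fields are $\tilde u_s(y)=t^{1-\beta}u_t(t^\beta y)-\beta y$ and $\tilde w_s(y)=t^{1-\beta}w_t(t^\beta y)$. With $g_s:=\tilde w_s+\beta y$ and $b_s:=\tilde u_s+g_s$, we have $b_s(y)=t^{1-\beta}v_t(t^\beta y)$, whence
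\begin{equation}\label{eq:ActionSS}
\frac14\int_0^Tt^{1-2\beta}\|v_t\|^2_{\rho_t}\,\diff t=\frac14\int_{-\infty}^{\log T}\|b_s\|_{\eta_s}^2\,\diff s .
\end{equation}
The next lemma uses the classical time reversal argument for the quasi-potential of a gradient system \citep{FW12}. What has to be checked is that the Dirac initial condition, which only says $W_2(\eta_s,\BC)=o(e^{-\beta s})$, forces $\eta$ to start from equilibrium.

\begin{lem}\label{lem:Bridge}
If $\AC_T(\rho)<\infty$, then $F(\eta_s)\to F_*$ as $s\to-\infty$ and, for all $s_1\le\log T$,
\begin{equation}\label{eq:Square}
\frac14\int_{-\infty}^{s_1}\|b_s\|^2\,\diff s=F(\eta_{s_1})-F_*+\frac14\int_{-\infty}^{s_1}\|\tilde u_s-g_s\|^2\,\diff s .
\end{equation}
Consequently $\inf\{\AC_T(\rho):\rho_T=\gamma\}=e(\gamma)$. When $e(\gamma)<\infty$, the unique minimiser is $\Br[\gamma]$.
\end{lem}

\begin{proof}
Let $W(s):=W_2(\eta_s,\BC)$. Since $\tilde u=b-g$, (F2) gives
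\begin{equation}\label{eq:EVI}
\tfrac12(W^2)'\le\|b\|W-(F(\eta_s)-F_*)-\tfrac\beta2W^2\le\|b\|W-\beta W^2 .
\end{equation}
Hence $(e^{\beta s}W)'\le e^{\beta s}\|b\|$ a.e. As $e^{\beta s}W(s)=W_2(\rho_t,\BC_t)\to0$, we get
\[
W(s)\le\int_{-\infty}^se^{-\beta(s-r)}\|b_r\|\,\diff r\le\Big(\frac1{2\beta}\int_{-\infty}^s\|b_r\|^2\,\diff r\Big)^{1/2}\longrightarrow0\quad\text{as }s\to-\infty .
\]
Integrating the first inequality of \eqref{eq:EVI} now shows that $\int_{s-1}^s(F(\eta_r)-F_*)\diff r\to0$. By (F1),
\[
\tfrac14\|b_s\|^2=\frac{\diff}{\diff s}F(\eta_s)+\tfrac14\|\tilde u_s-g_s\|^2 .
\]
In particular $F(\eta_s)\le\int_{s-1}^s\big(F(\eta_r)+\frac14\|b_r\|^2\big)\diff r\to F_*$, and \eqref{eq:Square} follows by integration.

Thus $\AC_T(\rho)\ge e(\rho_T)$. Equality with a finite value forces $\tilde u=g$, that is, $r\mapsto\eta_{\log T-r}$ is the gradient flow of $F$ from $D_{T^{-\beta}}\rho_T$. By (F3) there is exactly one such curve with $\rho_T=\gamma$. Along it $M(\eta_s)$ is bounded, so $M(\rho_t)\to0$, and its action is $\int\|g_s\|^2\diff s=e(\gamma)$.

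It remains to identify this curve. The curve $t'\mapsto q_{t'-T}$, $t'\ge T$, has zero control, so its rescaling is that gradient flow. Reflection of $s$ about $\log T$ sends $t$ to $t'=T^2/t$. Therefore $\rho_t=D_{t^\beta}D_{(T^2/t)^{-\beta}}q_{T^2/t-T}$, which is \eqref{eq:Bridge}.
\end{proof}

In what follows, $\rho^x$ records the displacement from the source $x$.

\begin{thm}\label{thm:Dyn}
For every $\eps>0$,
\[
\ROT_\eps(\mu,\nu)=C_\eps\left(F_*+\min\int\AC_T(\rho^x)\,\diff\mu(x)\right),
\]
where the minimum is over measurable families $x\mapsto\rho^x\in E_T$ with $\int\tau_x\rho_T^x\,\diff\mu(x)=\nu$. The minimiser is unique $\mu$-a.e.\ and equals $\rho^{x,\star}:=\Br[\tau_{-x}\pi^\eps_x]$.
\end{thm}

\begin{proof}
An admissible family defines a coupling by $\pi_x:=\tau_x\rho^x_T$. By Lemma~\ref{lem:Bridge} and \eqref{eq:e},
\[
\int\AC_T(\rho^x)\,\diff\mu\ \ge\ \int e(\tau_{-x}\pi_x)\,\diff\mu\ \ge\ C_\eps^{-1}\ROT_\eps(\mu,\nu)-F_* .
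\]
Both inequalities are equalities if and only if $\pi=\pi^\eps$ and $\rho^x=\Br[\rho^x_T]$ for $\mu$-a.e.\ $x$. This family is measurable because the PME flow contracts $W_2$.
\end{proof}

\begin{rmk}[Meaning of the potentials]
Along a bridge $b=2g$, so the control at displacement $z$ is $v_t=2(w_t+\beta z/t)$. Let $m=2$ and suppose that $\pi_x^\eps(y)=\eps^{-1}[\phi(x)+\psi(y)-\frac12|x-y|^2]_+$ on $\reals^d$, with $\psi$ locally Lipschitz. At time $T$ this expression equals $4\eps^{-1}\nabla\psi(y)$ on $\{\pi^\eps_x>0\}$, the same field for all sources. The constant potential ansatz of \citet{MZ22} therefore corresponds to zero control, which explains why it produces the Barenblatt solution.
\end{rmk}

\begin{rmk}[Lebesgue reference in both variables]\label{rmk:Leb}
Suppose that $\mu$ has density $\mathfrak m$ and that one penalises the Lebesgue density of $\pi$ on $\reals^{2d}$, as \citet{LMM21} do. Then $U(\pi_x)$ is multiplied by $\mathfrak m(x)^{m-1}$ in \eqref{eq:ROT}. Let $\ell:=\mathfrak m(x)^{\beta(m-1)}$. The dilation $D_\ell$ turns $\Delta\rho^m$ into $\mathfrak m(x)^{m-1}\Delta\rho^m$ and multiplies the action by $\ell^2$. Moreover $M(D_\ell\gamma)=\ell^2M(\gamma)$ and $\mathfrak m(x)^{m-1}U(D_\ell\gamma)=\ell^2U(\gamma)$. Hence, whenever the value is finite, Theorem~\ref{thm:Dyn} holds for this equation with $F_*$ replaced by $F_*\int\mathfrak m^{1+2\beta(m-1)}\diff x$. Equivalently, $\mathfrak m(x)\rho^x$ solves the controlled PME from a Dirac mass of weight $\mathfrak m(x)$.
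\end{rmk}

\section{Energy estimates in the discrete case}\label{sec:Disc}

We compare the discrete slope
\[
S_N:=\frac1N\sum_{i=1}^N|f_i+\kappa y_i|^2
\]
with $S_\kappa$. A lower bound is needed for arbitrary configurations and an upper bound for i.i.d.\ samples. Write $k_i:=k_\delta(\cdot-y_i)$ and
\[
G_\lambda(\sigma):=\int_{\{\sigma>0\}}\sigma^\lambda|\nabla\sigma|^2\,\diff y,\qquad G:=mG_{m-2},
\]
so that $J(\sigma)=m^2G_{2m-3}(\sigma)$. Like any nonnegative function with bounded Hessian, $k$ satisfies $|\nabla k|^2\le Ck$. Thus
\begin{equation}\label{eq:Glaeser}
|\nabla k_i|^2\le C\delta^{-d-2}k_i .
\end{equation}
The field $w$ associated with $\sigma$ is $w_\sigma=m\sigma^{m-2}\nabla\sigma$ on $\{\sigma>0\}$. Since $k_i\le N\sigma$, the function $k_i\sigma^{m-1}$ is $C^1$, and an integration by parts gives $f_i=\int k_iw_\sigma\,\diff y$. As $k$ is even, $y_i=\int k_i\,y\,\diff y$. Jensen's inequality then yields
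\begin{equation}\label{eq:Jensen}
S_N\le S_\kappa(\sigma).
\end{equation}

\subsection{Arbitrary configurations}

The first lemma is a pointwise, particle-level form of the entropy dissipation estimate used for the nonlocal PME by \citet{CEW24}.

\begin{lem}\label{lem:Lap}
The function $U_N$ is $C^2$ on $\reals^{dN}$ with bounded derivatives. For $N$ large and all configurations, its Laplacian satisfies
\[
\tfrac12G(\sigma)-1\le-\Delta U_N\le G(\sigma).
\]
\end{lem}

\begin{proof}
By \eqref{eq:Glaeser}, for fixed $N$ the second derivatives of $\sigma^m$ in $(y,y_1,\dots,y_N)$ are $\Oh(\sigma^{m-1})$ on $\{\sigma>0\}$, and they extend continuously by zero. This gives the regularity. Differentiating twice and integrating by parts,
\[
\Delta U_N=\frac m{m-1}\int\sigma^{m-1}\Delta\sigma+r_N=-G(\sigma)+r_N,\qquad r_N:=\frac m{N^2}\sum_i\int\sigma^{m-2}|\nabla k_i|^2\ge0 .
\]
If $m\ge2$, then \eqref{eq:Glaeser} and $\sigma^{m-1}\le\sigma+\sigma^m$ give $r_N\le C\delta^{-2}n^{-1}(1+U_N)$. If $m<2$, then $\sigma^{m-2}\le(k_i/N)^{m-2}$ gives
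\[
r_N\le mN^{1-m}G_{m-2}(k_\delta)\le C\delta^{-2}n^{1-m}.
\]
In both cases $r_N\le o(1)(1+U_N)$ by Assumption~\ref{assum:Scal}. Finally, $\{\sigma>1\}$ has volume at most one. The Faber--Krahn inequality for $(\sigma^{m/2}-1)_+$ therefore shows that $U_N\le C(1+G(\sigma))$.
\end{proof}

A bound on $S_N$ alone is not enough to pass to the limit, since particles gathered in well separated clumps feel no repulsion. The noise will supply a bound on $\theta G(\sigma)$. This bound degenerates as $\theta\to0$, but the two together give compactness.

\begin{lem}\label{lem:Slope}
Consider configurations, along a subsequence $N\to\infty$, such that $L\to\rho$ weakly and $S_N+\theta G(\sigma)+M(L)$ is bounded. Then $S_\kappa(\rho)\le\liminf S_N$.
\end{lem}

\begin{proof}
\step{Step~1: Force balance.}
For a $C^1$ vector field $\xi$, the identity $\sigma w_\sigma=\nabla\sigma^m$ gives
\begin{equation}\label{eq:Balance}
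\frac1N\sum_i\xi(y_i)\cdot f_i=-\int\sigma^m\dv\xi+\frac1N\sum_i\int k_i(y)\big(\xi(y_i)-\xi(y)\big)\cdot w_\sigma(y)\,\diff y .
\end{equation}
Write $\xi(y_i)-\xi(y)$ as an integral along a segment of length at most $\delta$. The last term then takes the form $\int\nabla\xi:\diff\Sigma_N$, where $\Sigma_N$ is a compactly supported matrix-valued measure with total variation
\[
|\Sigma_N|\le\delta\int|\nabla\sigma^m|\le C\delta\sqrt{U_N\,G(\sigma)}\le C\frac{\delta}{\sqrt\theta}\sqrt{U_N}.
\]
Note that $N^{-1}\sum_i|f_i|^2$ is bounded. Taking $\xi(y)=y$ in \eqref{eq:Balance} gives $d(m-1)U_N\le C+o(1)\sqrt{U_N}$. Hence $U_N$ is bounded and $|\Sigma_N|\to0$. Equation \eqref{eq:Balance} now reads
\begin{equation}\label{eq:Allard}
\nabla\sigma^m=\Theta_N+\dv\Sigma_N,
\end{equation}
where the measure $\Theta_N$, which puts mass $f_i/N$ at $y_i$, has bounded total variation.

\step{Step~2: Strong compactness.}
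We follow the argument of the strong constancy lemma of \citet{All86}. Mollify \eqref{eq:Allard} at a scale so small that the mollification $h_N\ge0$ of $\sigma^m$ satisfies $\|h_N-\sigma^m\|_1\to0$, and keep the names $\Theta_N,\Sigma_N$. With $\mathcal N(z):=z/(|S^{d-1}||z|^d)$, the gradient of the fundamental solution of the Laplacian,
\[
h_N=\mathcal N*\nabla h_N=h_N'+h_N'',\qquad h_N':=\mathcal N*\Theta_N,\qquad h_N'':=\mathcal N*\dv\Sigma_N .
\]
The kernel $\mathcal N$ is the sum of an integrable function and a bounded, uniformly continuous one. So $(h_N')$ is precompact in $L^1_{\rm loc}$ by the Kolmogorov--Riesz criterion.

The function $h_N''$ is a sum of second-order Riesz transforms of the entries of $\Sigma_N$ (it equals $\Sigma_N$ if $d=1$). By the Calder\'on--Zygmund weak $(1,1)$ inequality, $h_N''\to0$ in measure. Also $|\int\varphi h_N''|\le C_\varphi|\Sigma_N|\to0$ for $\varphi\in C_c^\infty$. Since $h_N\ge0$, the negative part $(h''_N)_-$ is at most $|h_N'|$. It is thus locally uniformly integrable, and tends to zero in $L^1_{\rm loc}$. For $\varphi\ge0$ we conclude that
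\[
\int\varphi|h_N''|=\int\varphi h_N''+2\int\varphi\,(h_N'')_-\to0 .
\]
Therefore $(\sigma^m)$ is precompact in $L^1_{\rm loc}$, and $(\sigma)$ is precompact in $L^m_{\rm loc}$. As $\sigma\to\rho$ weakly, $\sigma^m\to\rho^m$ in $L^1_{\rm loc}$.

\step{Step~3: The limit.}
By lower semicontinuity, $U(\rho)$ and $M(\rho)$ are finite. For $\xi\in C_c^\infty$, \eqref{eq:Balance} and the Cauchy--Schwarz inequality give
\[
-\int\rho^m\dv\xi+\kappa\int y\cdot\xi\,\diff\rho=\lim\frac1N\sum_i\xi(y_i)\cdot(f_i+\kappa y_i)\le(\liminf S_N)^{1/2}\|\xi\|_\rho .
\]
The Riesz representation theorem concludes the proof.
\end{proof}

\subsection{Random samples and smoothing}

Let $\omega$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$, and $\omega_r:=r^{-d}\omega(\cdot/r)$. Its useful property is $|\nabla\omega|\le\omega$.

\begin{lem}\label{lem:IID}
Fix $r>0$ and $\lambda\in\{m-2,2m-3\}$. Let $y_1,\dots,y_N$ be i.i.d.\ with density $\omega_r*\zeta_N$, where $\zeta_N\to\zeta$ in $\PC$, and let $q:=\omega_r*\zeta$. Then
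\[
\expec G_\lambda(\sigma)\to G_\lambda(q),\qquad\expec U(\sigma)\to U(q).
\]
Both expectations are bounded by a constant that does not depend on $(\zeta_N)$.
\end{lem}

\begin{proof}
Note that $\lambda>-1$ and $\min(1,\lambda+1)\ge\alpha$. Fix $y$ and evaluate all functions at $y$. The mean $\bar\sigma:=\expec\sigma=\omega_r*k_\delta*\zeta_N$ satisfies $\bar\sigma\le C$ and $|\nabla\bar\sigma|\le C\bar\sigma$, as well as $\bar\sigma\to q>0$ and $\nabla\bar\sigma\to\nabla q$.

Let $A$ be the number of sample points within distance $\delta$ of $y$. The sampling density varies by a bounded factor on that ball, so $A$ is binomial with mean at most $Cn\bar\sigma$. Hence $\expec A^j\le C_j(n\bar\sigma+(n\bar\sigma)^j)$ for real $j\ge1$. We have $\sigma\le CA/n$, while \eqref{eq:Glaeser} and the Cauchy--Schwarz inequality give $|\nabla\sigma|^2\le C\delta^{-2}\sigma A/n$. Thus
\[
V:=\sigma^\lambda|\nabla\sigma|^2\mathbf 1_{\{\sigma>0\}}\le C\delta^{-2}(A/n)^{\lambda+2}.
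\]
If $n\bar\sigma\le1$, it follows that $\expec V\le C\delta^{-2}n^{-\lambda-1}\bar\sigma$.

If $n\bar\sigma>1$, let $\Omega:=\{\bar\sigma/2\le\sigma\le2\bar\sigma\}$. Bernstein's inequality gives $\prob(\Omega^c)\le2e^{-n\bar\sigma/C}$. By the Cauchy--Schwarz inequality,
\[
\expec[V;\Omega^c]\le C\delta^{-2}\bar\sigma^{\lambda+2}e^{-n\bar\sigma/C}\le C\delta^{-2}n^{-\lambda-1}\bar\sigma .
\]
By independence and \eqref{eq:Glaeser}, $\expec|\nabla\sigma-\nabla\bar\sigma|^2\le C\delta^{-2}n^{-1}\bar\sigma$. Since $1/n<\bar\sigma\le C$,
\[
\expec\big[\sigma^\lambda|\nabla\sigma-\nabla\bar\sigma|^2;\Omega\big]\le C\delta^{-2}n^{-1}\bar\sigma^{\lambda+1}\le C\delta^{-2}n^{-\alpha}\bar\sigma .
\]
All these terms are $o(1)\bar\sigma$ by Assumption~\ref{assum:Scal}. The remaining term $\sigma^\lambda|\nabla\bar\sigma|^2\mathbf 1_\Omega$ is at most $C\bar\sigma$. It converges in probability to $q^\lambda|\nabla q|^2$, because $\sigma$ has variance $\Oh(1/n)$.

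We have shown that $\expec V\le C\bar\sigma$ and $\expec V\to q^\lambda|\nabla q|^2$ pointwise. Likewise $\expec\sigma^j\le C_j\bar\sigma$ for all $j\ge1$, and so $\expec\sigma^m\to q^m$. Since $\bar\sigma\to q$ in $L^1$ by Scheff\'e's lemma, these limits can be integrated in $y$.
\end{proof}

The functional $J$ is not convex when $m>3/2$, so Jensen's inequality does not control its behaviour under smoothing. The next lemma does, and it is what makes the large deviation bounds match on all paths.

\begin{lem}\label{lem:Moll}
If $J(\rho)<\infty$, then $J(\omega_r*\rho)\le CJ(\rho)$ with $C=C(d,m)$, and $\limsup_{r\to0}J(\omega_r*\rho)\le J(\rho)$.
\end{lem}

\begin{proof}
Let $p:=m-\frac12$, $h:=\rho^p$, $\rho_r:=\omega_r*\rho$ and $h_r:=\rho_r^p$. Apply the chain rule to $(\rho^m+c)^{p/m}$ and let $c\downarrow0$. This shows that $h\in W^{1,1}_{\rm loc}$ and $J(\rho)=(m/p)^2\|\nabla h\|_2^2$. In the same way, $J(\rho_r)=(m/p)^2\|\nabla h_r\|_2^2$.

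If $p\le1$, then $\nabla\rho=p^{-1}\rho^{1-p}\nabla h$. The Cauchy--Schwarz and Jensen inequalities give $|\nabla\rho_r|^2\le p^{-2}\rho_r^{2-2p}\,\omega_r*|\nabla h|^2$. Hence $|\nabla h_r|^2\le\omega_r*|\nabla h|^2$ and $J(\rho_r)\le J(\rho)$.

Let now $p>1$. As $r\to0$,
\begin{equation}\label{eq:DQ}
\frac{h(y-rz)-h(y)}r\to-z\cdot\nabla h(y)\quad\text{in }L^2(\diff y\otimes\omega(z)\diff z).
\end{equation}
Put $E_r(y):=r^{-1}\int|h(y-rz)-h(y)|\,\omega(z)\diff z$. Then $\|E_r\|_2\le C\|\nabla h\|_2$, and $E_r$ converges in $L^2$ to a multiple of $|\nabla h|$. We will use repeatedly that $|t^{1/p}-1|\le|t-1|$ for $t\ge0$.

By Jensen's inequality, $h_r\le h+rE_r$. Where $h>0$ we have $\rho_r\ge\rho\,(1-rE_r/h)$, so $h_r\ge h-prE_r$ by Bernoulli's inequality. Thus $|h_r-h|\le prE_r$. Since $\int\nabla\omega=0$ and $|\nabla\omega|\le\omega$,
\begin{equation}\label{eq:Dom}
|\nabla h_r(y)|\le\frac pr\int\rho_r(y)^{p-1}|\rho(y-rz)-\rho_r(y)|\,\omega\,\diff z\le\frac pr\int|h(y-rz)-h_r(y)|\,\omega\,\diff z\le CE_r(y).
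\end{equation}
This proves the first claim. For the second, by \eqref{eq:Dom} it suffices to show that every sequence $r\to0$ has a subsequence along which $\nabla h_r\to\nabla h$ a.e. Choose it so that \eqref{eq:DQ} holds in $L^2(\omega)$ for a.e.\ $y$.

At a.e.\ point of $\{h=0\}$ we have $\nabla h=0$, so $E_r\to0$ and \eqref{eq:Dom} applies. If $h(y)>0$, then $\rho(y-rz)-\rho(y)$ equals $h(y-rz)-h(y)$ times a factor that is bounded by $h(y)^{1/p-1}$ and tends to $p^{-1}h(y)^{1/p-1}$ in $\omega$-measure. Therefore
\[
\nabla\rho_r(y)=\int\frac{\rho(y-rz)-\rho(y)}r\,\nabla\omega(z)\,\diff z\to\frac1p\,h(y)^{1/p-1}\nabla h(y).
\]
Together with $h_r(y)\to h(y)$, this gives $\nabla h_r(y)\to\nabla h(y)$.
\end{proof}

\section{Large deviations and regularised optimal transport}\label{sec:LD}

\subsection{A single cloud}

We prove the large deviation principle (LDP) by estimating relative entropies, as in \citet{Mar18}. We use reversibility to write the rate as an energy--dissipation functional, in the spirit of \citet{Fat16}. General facts on large deviations are taken from \citet{DZ98}. The following standard lemma will be applied once to particles and once to clouds.

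\begin{lem}\label{lem:Ent}
Let $(P_j)$ satisfy the LDP on a Polish space $E$ with speed $s_j\to\infty$ and good rate function $\mathfrak i$. Let $Q_j$ be laws on $E^{K_j}$ with $\limsup(K_js_j)^{-1}H(Q_j|P_j^{\otimes K_j})\le c<\infty$. Then the empirical measures of the $K_j$ coordinates under $Q_j$ are tight as random measures, and every limit in law $\Lambda$ satisfies $\expec\int\mathfrak i\,\diff\Lambda\le c$.
\end{lem}

\begin{proof}
Let $\bar Q_j$ be the mean of the empirical measure. By superadditivity and convexity of the entropy, $\limsup s_j^{-1}H(\bar Q_j|P_j)\le c$. The sequence $(P_j)$ is exponentially tight, and
\begin{equation}\label{eq:EntIneq}
Q(A)\log\frac1{P(A)}\le H(Q|P)+\log2
\end{equation}
for all $P,Q,A$. So $(\bar Q_j)$ is tight, and hence so are the random measures. For bounded continuous $\varphi\le\mathfrak i$, Varadhan's lemma gives
\[
\limsup\int\varphi\,\diff\bar Q_j\le\limsup\frac1{s_j}\Big(H(\bar Q_j|P_j)+\log\int e^{s_j\varphi}\diff P_j\Big)\le c .
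\]
Pass to the limit and let $\varphi$ increase to $\mathfrak i$.
\end{proof}

\begin{thm}\label{thm:LDP}
Let $m>1$, $d\ge1$, and let Assumption~\ref{assum:Scal} hold.
\begin{itemize}
\item[(i)] For $\kappa\in[0,\beta]$ and $\bar s>0$, the empirical measure $(L_s)_{s\in[0,\bar s]}$ of \eqref{eq:Y} satisfies the LDP in $C([0,\bar s];\PC)$ with speed $N/\theta$ and good rate function
\[
I(\eta)=F(\eta_0)-F_*+\frac14\int_0^{\bar s}\|u_s+w_s+\kappa y\|^2_{\eta_s}\,\diff s
\]
for regular $\eta$ with fields $u,w$, and $I(\eta)=\infty$ otherwise.
\item[(ii)] The cloud $(\rho^N_t)_{t\in(0,T]}$ satisfies the LDP in $E_T$ with speed $N/\theta$ and good rate function $\AC_T$.
\end{itemize}
\end{thm}

\begin{proof}
Expanding the square and using (F1) gives $I=\KC+\Psi-F_*$, where
\[
\KC(\eta):=\frac\beta4M(\eta_0)+\frac14\int_0^{\bar s}\|u_s\|^2\diff s,\qquad
\Psi(\eta):=\frac12F_{\beta-\kappa}(\eta_0)+\frac12F_\kappa(\eta_{\bar s})+\frac14\int_0^{\bar s}S_\kappa(\eta_s)\,\diff s .
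\]
Here $\KC=\infty$ unless $\eta$ is absolutely continuous in $\PC_2$. Both sides are infinite when $\eta$ is not regular.

\step{Step~1: Change of measure.}
Let $P_N$ be the law of \eqref{eq:Y} on $[0,\bar s]$. Let $R_N$ be the law of $N$ independent copies of $\sqrt\theta\,\mathcal G$, where $\mathcal G_s:=\sqrt{2/\beta}\,\chi+\sqrt2B_s$ and $\chi$ is a standard Gaussian vector independent of $B$. By Schilder's theorem, $\sqrt\theta\,\mathcal G$ satisfies the LDP with speed $1/\theta$ and good rate function
\[
\mathfrak i(z)=\frac\beta4|z_0|^2+\frac14\int_0^{\bar s}|\dot z_s|^2\diff s .
\]
The drift of \eqref{eq:Y} is $-N\nabla F_{\kappa,N}$. Girsanov's theorem, followed by It\^o's formula for $F_{\kappa,N}$, gives $\diff P_N/\diff R_N=\exp(-a_N(\Psi_N-c_N))$ with
\begin{align*}
\Psi_N&:=\frac12F_{\beta-\kappa,N}(Y(0))+\frac12F_{\kappa,N}(Y(\bar s))+\int_0^{\bar s}\Big(\frac14S_N-\frac\theta2\Delta U_N\Big)(Y(s))\,\diff s,\\
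c_N&:=-\frac1{a_N}\log Z_N+\frac{\theta d}2\log\frac{4\pi\theta}\beta+\frac{\theta\kappa d\bar s}2 .
\end{align*}
By Lemma~\ref{lem:Lap}, $\Psi_N\ge-\theta\bar s/2$. Hence, for every law $Q$,
\begin{equation}\label{eq:Split}
a_N^{-1}H(Q|P_N)=a_N^{-1}H(Q|R_N)+\expec_Q\Psi_N-c_N .
\end{equation}

We claim that $c_N\to F_*$. On the one hand, $F_{\beta,N}=F(\sigma)-\frac\beta2\delta^2M(k)\ge F_*-C\delta^2$ and $F_{\beta,N}\ge\frac\beta2M(L)$. This gives
\[
Z_N\le e^{-(a_N-N)(F_*-C\delta^2)}(2\pi/\beta)^{Nd/2}.
\]
On the other hand, take an i.i.d.\ sample from $q=\omega_r*\BC$. Jensen's inequality and Lemma~\ref{lem:IID} give $-a_N^{-1}\log Z_N\le\expec F_{\beta,N}+\theta\log\|q\|_\infty\to F(q)$, and $F(q)\to F_*$ as $r\to0$.

\step{Step~2: Laws with bounded entropy.}
Suppose that $\limsup a_N^{-1}H(Q_N|P_N)\le c<\infty$ along a subsequence. We show that the laws of $(L_s)$ under $Q_N$ are tight and that every limit in law $\eta$ satisfies $\expec I(\eta)\le c$.

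By \eqref{eq:Split}, we may assume that $a_N^{-1}H(Q_N|R_N)\to c'<\infty$. By Lemma~\ref{lem:Ent} and Skorokhod's theorem, we may further assume that the empirical measures of the $N$ paths converge almost surely to some $\Lambda$ with $\expec\int\mathfrak i\,\diff\Lambda\le c'$. Then $L_s\to\eta_s$ uniformly in $s$, where the $\eta_s$ are the time marginals of $\Lambda$. Using $\Lambda$ to couple these marginals shows that $\KC(\eta)\le\int\mathfrak i\,\diff\Lambda$. Thus $\expec\KC(\eta)\le c'$.

Since $\sup_s|\mathcal G_s|^2$ has an exponential moment, the Donsker--Varadhan inequality also gives
\[
\expec\int_0^{\bar s}M(L_s)\,\diff s\le C\big(a_N^{-1}H(Q_N|R_N)+\theta\big)\le C .
\]
Fix $\iota>0$. By Lemmas~\ref{lem:Lap} and~\ref{lem:Slope}, almost surely and at every time $s$,
\[
\liminf\Big(\frac14S_N-\frac\theta2\Delta U_N+\iota M(L_s)\Big)\ge\liminf\Big(\frac14S_N+\frac\theta4G(\sigma)+\iota M(L_s)\Big)\ge\frac14S_\kappa(\eta_s).
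\]
The endpoint terms of $\Psi_N$ are handled by the weak lower semicontinuity of $U$ and $M$, since $\sigma$ and $L$ have the same limit. Fatou's lemma yields $\liminf\expec\Psi_N\ge\expec\Psi(\eta)-C\iota$. Letting $\iota\to0$ and using \eqref{eq:Split}, we obtain $\expec I(\eta)\le c$.

\step{Step~3: Reaching a given path.}
Let $I(\eta)<\infty$ and $r>0$. Take independent copies $\Gamma_i$ of the path in (F4) and independent vectors $\chi_i$ with density $\omega$. Let $Q_N^r$ be the law of
\[
Y_i(s)=\Gamma_i(s)+r\chi_i+\sqrt{2\theta}\,B_i(s),\qquad i\le N .
\]
By the law of large numbers, $(L_s)\to(\omega_r*\eta_s)$ in probability under $Q_N^r$. Conditioning on the $\Gamma_i$, convexity of the entropy and the Cameron--Martin formula give
\[
a_N^{-1}H(Q^r_N|R_N)\le\theta\log\|\omega_r\|_\infty+\frac{\theta d}2\log\frac{4\pi\theta}\beta+\KC(\eta)+\frac\beta4r^2M(\omega).
\]
In $\Psi_N$, bound $S_N$ by $S_\kappa(\sigma)$ using \eqref{eq:Jensen}, and $-\Delta U_N$ by $G(\sigma)$. At each time, Lemma~\ref{lem:IID} applies with $\zeta=\eta_s$. In particular $\theta\,\expec G(\sigma)\to0$. By \eqref{eq:Slope} and dominated convergence in $s$,
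\[
\limsup_N\expec_{Q^r_N}\Psi_N\le\Psi(\omega_r*\eta).
\]
At each time, $U(\omega_r*\eta_s)\to U(\eta_s)$ and $M(\omega_r*\eta_s)\to M(\eta_s)$ as $r\to0$. Lemma~\ref{lem:Moll} and the reverse Fatou lemma then give $\limsup_{r\to0}\Psi(\omega_r*\eta)\le\Psi(\eta)$. By \eqref{eq:Split},
\begin{equation}\label{eq:Recov}
\limsup_{r\to0}\limsup_{N\to\infty}a_N^{-1}H(Q_N^r|P_N)\le I(\eta).
\end{equation}

\step{Step~4: Proof of (i).}
For a closed set $A$, apply Step~2 to $Q_N=P_N(\,\cdot\,|L\in A)$, whose entropy is $-\log P_N(L\in A)$. Every limit lies in $A$, which gives the upper bound. For an open set $O\ni\eta$ we have $Q_N^r(L\in O)\to1$ when $r$ is small, and \eqref{eq:EntIneq} and \eqref{eq:Recov} give the lower bound.

To see that $I$ is good, let $I(\eta^j)\le c$. Step~3 provides $N_j\uparrow\infty$ and laws with normalised entropy at most $c+1/j$, under which $L$ is within $1/j$ of $\eta^j$ with probability at least $1-1/j$. By Step~2, a subsequence of $(\eta^j)$ converges to some $\eta$ with $I(\eta)\le c$.

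\step{Step~5: Proof of (ii).}
Take $\kappa=\beta$. By stationarity, (i) holds on each interval $[s_j,\log T]$, where $s_j:=\log T-j$. The Dawson--G\"artner theorem \citep[Theorem~4.6.1]{DZ98} gives the LDP on $(-\infty,\log T]$, for locally uniform convergence, with good rate function
\[
I_\infty(\eta)=\sup_j\Big(F(\eta_{s_j})-F_*+\frac14\int_{s_j}^{\log T}\|b_s\|^2\diff s\Big).
\]
The change of variables $\eta\mapsto\rho$ is a homeomorphism onto $E_T$, so it remains to check that $I_\infty(\eta)=\AC_T(\rho)$. If $\AC_T(\rho)<\infty$, then \eqref{eq:Square} with $s_1=s_j$ gives $I_\infty(\eta)\le\AC_T(\rho)$. If $I_\infty(\eta)<\infty$, then $\eta$ is regular, and $\frac{\diff}{\diff s}F(\eta_s)\le\frac14\|b_s\|^2$ shows that $F(\eta_s)\le F_*+I_\infty(\eta)$ for all $s$. Hence $M(\rho_t)=t^{2\beta}M(\eta_s)\to0$, and \eqref{eq:ActionSS} gives $\AC_T(\rho)\le I_\infty(\eta)$.
\end{proof}

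\begin{rmk}[Otto's gradient flow]
For $\kappa=0$, the system \eqref{eq:Y} is time-homogeneous and unconfined. The dynamic part of its rate function is
\[
\frac12\Big(U(\eta_{\bar s})-U(\eta_0)+\frac12\int_0^{\bar s}\|u_s\|^2\diff s+\frac12\int_0^{\bar s}J(\eta_s)\,\diff s\Big).
\]
This is one half of the energy--dissipation functional that defines the PME as the $W_2$-gradient flow of $U$.
\end{rmk}

\subsection{Conditioning on the terminal distribution}

Let $x_1,\dots,x_K$ be deterministic sources, with $K=K_N$, whose empirical measure $\mu_N$ converges weakly to $\mu$. No relation between $K$ and $N$ is required. Release an independent cloud $\rho^{N,l}$ from each source $x_l$, so that particles interact only within their own cloud. Set
\[
\nu_N:=\frac1K\sum_{l=1}^K\tau_{x_l}\rho_T^{N,l},\qquad \mathcal E_{N,r}:=\{\|\nu_N-\nu\|_{BL}\le r\}.
\]
Let $\Xi_N$ be the empirical measure of the pairs $(x_l,\rho^{N,l})\in\reals^d\times E_T$. Let $\Xi^\star$ be the law of $(x,\rho^{x,\star})$ when $x\sim\mu$.

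\begin{thm}\label{thm:Schr}
Under Assumption~\ref{assum:Scal}, for every $\eps>0$,
\[
\lim_{r\to0}\limsup_{N\to\infty}\left|\frac{\theta}{KN}\log\prob(\mathcal E_{N,r})+\frac{\ROT_\eps(\mu,\nu)}{C_\eps}-F_*\right|=0 .
\]
Moreover, for every weak neighbourhood $O$ of $\Xi^\star$,
\[
\lim_{r\to0}\liminf_{N\to\infty}\prob(\Xi_N\in O\,|\,\mathcal E_{N,r})=1 .
\]
In particular, the empirical law of the initial and terminal positions of the $KN$ particles converges in the same sense to $\pi^\eps$.
\end{thm}

\begin{proof}
Let $\gamma_x:=\tau_{-x}\pi_x^\eps$ and $\mathcal V:=C_\eps^{-1}\ROT_\eps(\mu,\nu)-F_*=\int e(\gamma_x)\diff\mu$. The functional $e$ is convex under mixtures, and strictly so where it is finite.

\step{Step~1: Lower bound on the probability.}
Fix $r>0$. Partition $\reals^d$ into $\mu$-continuity sets $A_0,\dots,A_{j_0}$, with $\mu(A_0)\le r/6$ and the other sets of diameter at most $r/6$. Let $\gamma^j$ be the $\mu$-average of $\gamma_x$ over $A_j$, with $\gamma^j:=\BC_T$ if $\mu(A_j)=0$. By convexity, $\sum_j\mu(A_j)e(\gamma^j)\le\mathcal V$.

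Suppose that $\|\rho_T^{N,l}-\gamma^j\|_{BL}<r/6$ whenever $x_l\in A_j$. Comparing both $\nu_N$ and $\nu$ with $\sum_{j\ge1}\mu(A_j)\tau_{z_j}\gamma^j$, where $z_j\in A_j$, gives $\|\nu_N-\nu\|_{BL}\le5r/6+o(1)$. By independence and the lower bound of Theorem~\ref{thm:LDP}(ii) at the curves $\Br[\gamma^j]$,
\begin{equation}\label{eq:Lower}
\limsup_{N\to\infty}-\frac1{Ka_N}\log\prob(\mathcal E_{N,r})\le\sum_j\mu(A_j)e(\gamma^j)\le\mathcal V .
\end{equation}

\step{Step~2: Limits of the conditioned system.}
Consider sequences $r\to0$ and $N\to\infty$ along which $-(Ka_N)^{-1}\log\prob(\mathcal E_{N,r})$ converges to some $c\le\mathcal V$. We show that $c=\mathcal V$ and that $\Xi_N\to\Xi^\star$ in conditional probability.

The conditioned law of the $K$ clouds has relative entropy $-\log\prob(\mathcal E_{N,r})$. By Theorem~\ref{thm:LDP}(ii), Lemma~\ref{lem:Ent} and the tightness of $(\mu_N)$, the conditioned measures $\Xi_N$ are tight, and every limit in law $\Xi$ satisfies $\expec\int\AC_T(\rho)\,\diff\Xi(x,\rho)\le c$.

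Almost surely, $\Xi$ has first marginal $\mu$ and $\int\tau_x\rho_T\,\diff\Xi=\nu$. Let $\bar\gamma_x$ be the mean of $\rho_T$ given $x$ under $\Xi$. Then $\mu(\diff x)\,\tau_x\bar\gamma_x(\diff y)\in\Pi(\mu,\nu)$, and Lemma~\ref{lem:Bridge} and Jensen's inequality give
\[
\int\AC_T(\rho)\,\diff\Xi\ \ge\ \int e(\rho_T)\,\diff\Xi\ \ge\ \int e(\bar\gamma_x)\,\diff\mu\ \ge\ \mathcal V .
\]
Thus $c=\mathcal V$, and almost surely all three inequalities are equalities. The third forces $\bar\gamma_x=\gamma_x$, by uniqueness of $\pi^\eps$. The second forces $\rho_T=\bar\gamma_x$, by strict convexity. The first forces $\rho=\Br[\rho_T]$. Hence $\Xi=\Xi^\star$.

\step{Step~3: Conclusion.}
If either displayed claim of the theorem failed, \eqref{eq:Lower} would let us extract sequences as in Step~2 along which it fails, a contradiction. The last assertion follows because the empirical law of the endpoints is a continuous function of $\Xi_N$, whose value at $\Xi^\star$ is $\pi^\eps$.
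\end{proof}

\section{Translated and dilated Barenblatt profiles}\label{sec:Ex}

Translations and dilations of $\BC$ allow explicit computations. We use them to show that the unweighted action, which is the most direct analogue of the entropic one, does not produce the cost in \eqref{eq:ROT}. Let $\hat e(\gamma)$ be the infimum of $\frac14\int_0^1\|v_t\|^2_{\rho_t}\diff t$ over regular curves on $(0,1]$ with $M(\rho_t)\to0$ as $t\to0$ and $\rho_1=\gamma$.

\begin{prop}
For $m>1$, there are no constants $c_0,c_1,c_2$ such that $\hat e=c_0+c_1U+c_2M$ on the translates and dilates of $\BC$.
\end{prop}

\begin{proof}
Suppose that there are. Since $\int w_t\,\diff\rho_t=0$, the mean of $\rho_t$ has derivative $\int v_t\,\diff\rho_t$. Thus $\hat e(\tau_z\BC)\ge|z|^2/4$, with equality for $\rho_t=\tau_{tz}\BC_t$. This forces $c_2=1/4$.

The function $R\mapsto\hat e(D_R\BC)=c_0+c_1R^{2-1/\beta}U(\BC)+\frac14R^2M(\BC)$ is nonnegative and vanishes at $R=1$. This determines $c_0$ and $c_1$, and gives
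\[
\hat e(D_{1+h}\BC)=\frac{M(\BC)}{4\beta}h^2+\Oh(h^3).
\]
Now take $\rho_t=D_{R(t)}\BC$ with $R(t)=t^\beta(1+ht)$. Its control is
\[
v_t(y)=\big(\dot R/R-\beta R^{-1/\beta}\big)y=\big(2h+\Oh(h^2)\big)y,
\]
uniformly in $t\le1$. Therefore
\[
\hat e(D_{1+h}\BC)\le\frac{M(\BC)}{2\beta+1}h^2+\Oh(h^3).
\]
The two expansions are compatible only if $\beta\ge1/2$, that is, $m\le1$.
\end{proof}

With the weight $t^{1-2\beta}$, the same curve has action $\frac12M(\BC)h^2+\Oh(h^3)$. This agrees to second order with $F(D_{1+h}\BC)-F_*$, the minimum given by Lemma~\ref{lem:Bridge}.

\end{document}
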